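# The Continuum Limit of the Power Watershed: Gray Levels, Exponents, and the Drop of Water

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what the power watershed computes as the resolution increases. The edge weights sample a $C^1$ relief on a lattice of mesh $h$ and are rounded to gray levels of step $\delta$, and the exponent satisfies $1<q<\infty$. On the usual square and cubic grids, the algorithm recovers the continuous catchment basins of all smooth reliefs if and only if $q=2$, $\delta\to0$, and $\delta/h\to\infty$. Gray levels must therefore be refined more slowly than pixels. Under this condition on $\delta$, we derive a first-order limit equation for every $q$. On the 4-connected grid, it describes steepest ascent for the $\ell_q$ norm. On cubic grids with $q\ne2$, it describes no flow: for a suitable linear relief and markers, the potentials of all labels tend to zero on an open set.

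**Index Terms**—Power watershed, optimal spanning forests, metrication error, continuum limit, viscosity solutions.

## 1 Introduction

The power watershed of Couprie, Grady, Najman, and Talbot [6] builds a maximum spanning forest (MSF) and minimizes $\sum|x_u-x_v|^q$ on each plateau of the weights. The exponent $q$ acts only on plateaus, so it is usually regarded as a way to break ties. However, rounding a smooth relief to gray levels cuts the whole image into plateaus, which are thin bands between level sets. Each band displaces a contour very little, but a contour crosses many bands. We ask where the contour ends up, and whether it is the watershed of the underlying relief.

We consider a relief in dimension $d\ge2$, a pixel size $h$, a gray-level step $\delta$, and $1<q<\infty$. Items 1 to 3 assume $h\ll\delta\ll1$.

1. We prove that the upper and lower limits of the potentials are a subsolution and a supersolution of an explicit first-order equation.
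2. We deduce that, in the plane, a point receives the label of a marker whenever all its lines of steepest ascent lead there. Steepness is measured in a norm that depends on $q$, so the effect of $q$ survives refinement.
3. We show that for $d\ge3$ such a drop of water principle holds exactly when a norm built from $q$ and the neighborhood is ellipsoidal.
4. We give a necessary and sufficient condition for recovering the Euclidean basins of all smooth reliefs. For generic Morse reliefs with markers around some of the maxima, we then identify the limit almost everywhere.

Our weights sample a scalar relief, such as a negated gradient magnitude or a distance function. The directional differences $|I_u-I_v|$ used in the experiments of [6] are not covered.

## 2 A Short Review of Discrete and Continuous Watersheds

### 2.1 Power Watershed

On a fixed graph, watershed cuts are characterized both by spanning forests and by a drop of water principle [7]; see [8] for a recent account. The power watershed is the limit of energy minimizers as the power $p$ of the weights grows [6], [18]. For $q=2$, its potential is the fraction of MSFs that connect a node to the foreground [12]. Jenner et al. [15] round weights to 8 bits in order to create plateaus, and Akl et al. [1] observe that the plateau step matters only for quantized weights. These works do not let the mesh tend to zero.

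### 2.2 Continuous Watersheds and Lattice Bias

Najman and Schmitt [19] and Meyer [16] described the watershed of a smooth function through gradient lines and topographic distance. Grid algorithms need not converge to it. Reininghaus et al. [20] documented the persistent bias of steepest descent and of standard watersheds. They, and Gyulassy et al. [13], designed new algorithms that correct it using the numerical slopes of the relief. The power watershed sees only the order of the weights, and we study it without modification.

### 2.3 Continuum Limits

With nondegenerate weights, graph energies of power $q$ lead to second-order equations [3], [21]. Here $p$ is sent to infinity first, and the limit has first order. We use the half-relaxed limits of [2] and the perturbed test functions of [10]. The main obstacle is the staircase boundary of each plateau, where the discrete equation is not pointwise consistent with the limit. We treat it by a flux estimate, followed by truncation in the manner of De Giorgi and Stampacchia [22].

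## 3 A Continuum Framework for the Power Watershed

We first fix the model and state the limit equation, and then examine its two cases.

### 3.1 The Discrete Model

Let $\Lambda\subset\mathbb R^d$ be a full-rank lattice and $S=-S\subset\Lambda\setminus\{0\}$ a finite set that generates it. Let $\Omega$ be bounded and open. The graph has nodes $h\Lambda\cap\Omega$ and edges $\{v,v+hb\}$ with $b\in S$.

The *relief* is a function $f\in C^1(\mathbb R^d)$ with bounded gradient. For an edge $e$, let $f_e$ be the minimum, the maximum, or the mean of $f$ at its two ends, one rule being fixed throughout. The *level* and the weight of $e$ are
$$\ell_e=\lfloor f_e/\delta\rfloor,\qquad w_e=\exp(\ell_e).$$
As in [6], basins are attached to maxima, so drops of water move uphill.

The *markers* are disjoint sets $F,B\subset\mathbb R^d$, and their nodes are the seeds. Consider
$$\min_x\sum_{e=uv}w_e^p|x_u-x_v|^q\qquad\text{s.t. }x(F)=1,\quad x(B)=0,\tag{1}$$
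with $x=1/2$ on components without seeds. The minimizer takes values in $[0,1]$. As $p\to\infty$, it converges to the power watershed potential $x=x^h$ [6, Theorem 3], [18]. Write $\varphi(t)=\operatorname{sign}(t)|t|^{q-1}$.

**Property 1.** *Let $A$ be a set of unseeded nodes. Then $\sum\varphi(x_u-x_v)=0$, where the sum runs over the heaviest of the edges $uv$ with $v\in A$ and $u\notin A$.*

**Proof.** Add the optimality conditions of (1) over $A$. The inner edges cancel. Divide by the largest remaining $w_e^p$ and let $p\to\infty$. □

**Property 2.** *Suppose that $x_v>0$ and that edges of level at least $k$ join $v$ to a seed. Then $v$ is joined to $F$ by a path of such edges on which $x\ge x_v$.*

**Proof.** Let $A$ be the set of nodes reached from $v$ by such paths. If $A$ misses $F$, it contains no seed, so some edge of level at least $k$ leaves it. Every such edge ends at a node where $x<x_v$. This contradicts Property 1. □

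### 3.2 The Limit Equation

Let $h\to0$ along a sequence, with $\delta=\delta(h)>0$. For the rest of Section 3 we assume
$$\delta\to0,\qquad \delta/h\to\infty.\tag{2}$$
For $z\in\overline\Omega$, define
$$x^+(z)=\limsup_{h\to0,\ v\to z}x_v^h,\qquad x^-(z)=\liminf_{h\to0,\ v\to z}x^h_v.$$
These functions are upper and lower semicontinuous, respectively. If $x^+=0$ on a compact set, then $x^h\to0$ uniformly there, and similarly for $x^-=1$. Exchanging $F$ and $B$ replaces $x^+$ by $1-x^-$.

The neighborhood and the exponent define a norm $N$ and a function $H$:
$$N(\xi)^q=\sum_{b\in S}|b\cdot\xi|^q,\qquad H(a,\xi)=\sum_{b\in S}(b\cdot a)\,\varphi(b\cdot\xi).$$
Thus $H(a,\xi)$ is the derivative of $N^q/q$ at $\xi$ in the direction $a$. It is odd and positively homogeneous in $\xi$. For $a\ne0$, the map $t\mapsto H(a,\xi+ta)$ is strictly increasing.

**Theorem 1.** *Assume (2), and let $\psi$ be $C^1$. If $x^+-\psi$ has a local maximum at $z\in\Omega\setminus\overline F$, then*
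$$H(\nabla f(z),\nabla\psi(z))\ge0.$$
*If $x^--\psi$ has a local minimum at $z\in\Omega\setminus\overline B$, the reverse inequality holds.*

The proof is in the Appendix. On the 4- and 6-connected grids, the theorem gives the equation
$$\sum_{i=1}^d\partial_if\;|\partial_ix|^{q-2}\partial_ix=0$$
in the viscosity sense.

### 3.3 The Case $d=2$ or $N$ Ellipsoidal: Steepest Ascent

We call $N$ *ellipsoidal* if $N(\xi)^2=\xi\cdot Q\xi$ for a positive definite matrix $Q$, and *Euclidean* if $Q$ is a multiple of the identity. If $N$ is ellipsoidal, set $V(a)=Qa$. Otherwise, if $d=2$, set
$$V(a)=\arg\max_v\big(a\cdot v-N(v^\perp)^q/q\big),\tag{3}$$
where $\perp$ is the rotation by a right angle. By strict convexity, $V$ is well defined and continuous. It points in the direction of steepest ascent for the norm $v\mapsto N(v^\perp)$.

**Definition 1.** *A point $z$ drains to $B$ under a vector field $W$ if, for every solution of $\gamma'=W(\gamma)$ with $\gamma(0)=z$, there is $T\ge0$ such that $\gamma(T)\in\operatorname{int}B$ and $\gamma([0,T])\subset\Omega\setminus\overline F$. Draining to $F$ is defined symmetrically.*

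**Theorem 2.** *Assume (2), and let $d=2$ or $N$ be ellipsoidal. Then $x^+=0$ at every point that drains to $B$ under $V(\nabla f)$, and $x^-=1$ at every point that drains to $F$.*

**Proof.** We first show that $H(a,\xi)$ has the sign of $V(a)\cdot\xi$. In the ellipsoidal case, $H(a,\xi)=N(\xi)^{q-2}\,Qa\cdot\xi$ for $\xi\ne0$.

In the planar case, take $a\ne0$ and write $V=V(a)$. Optimality in (3) gives $a\cdot w=H(w^\perp,V^\perp)$ for all $w$. Choosing $w^\perp=a$ gives $H(a,V^\perp)=0$, and choosing $w=V$ gives $a\cdot V>0$. Every $\xi$ can therefore be written as $\alpha V^\perp+ta$, and both $H(a,\xi)$ and $V\cdot\xi$ have the sign of $t$.

We now use the following monotonicity theorem [4, Chapter 4, Theorem 6.1]. Let $W$ be a bounded continuous field, $U$ a bounded upper semicontinuous function, and $O$ an open set. Suppose that $W\cdot\nabla\psi\ge0$ at every local maximum of $U-\psi$ in $O$, for all smooth $\psi$. Then from each $z\in O$ starts a solution of $\gamma'=W(\gamma)$ with $U(\gamma(t))\ge U(z)$ for as long as it stays in $O$.

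By Theorem 1, this applies to $W=V(\nabla f)$, to $O=\Omega\setminus\overline F$, and to $U=x^+$ extended by zero. If $z$ drains to $B$, the solution reaches $\operatorname{int}B$, where $x^+=0$. Hence $x^+(z)=0$. The other statement follows by symmetry. □

### 3.4 The Case $d\ge3$, $N$ Not Ellipsoidal: No Flow

The *ramp of slope $a$* is the following configuration. The relief is $f(z)=a\cdot z$, the domain is $\Omega=\{|z|<2\}$, and $F,B$ partition the shell $Z=\{1\le|z|\le3\}$.

**Property 3.** *Assume (2). On the ramp of slope $a$, if $H(a,\xi)<0$ and $\xi\cdot z_0<\inf_{z\in F}\xi\cdot z$, then $x^+(z_0)=0$.*

**Proof.** Take $c$ strictly between these two numbers, and set $\psi(z)=e^{\lambda(\xi\cdot z-c)}$ with $\lambda>0$. Suppose that $x^+-\psi$ has a positive maximum on $\overline\Omega$. It is not attained in $\overline F$, where $\psi>1$. It is not attained in $\partial\Omega\setminus\overline F$, which lies in $\operatorname{int}B$. Theorem 1 excludes all other points. Hence $x^+\le\psi$, and we let $\lambda\to\infty$. □

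**Theorem 3.** *Assume (2), let $d\ge3$, and suppose that $N$ is not ellipsoidal. There are $a\ne0$ and $\rho>0$ such that, on the ramp of slope $a$, every foreground $F\subset Z$ of diameter at most $\rho$ gives $x^+=0$ on $\{|z|\le\rho\}$.*

**Proof.** The equation $H(a,\xi)=0$ says that $N(\xi+ta)\ge N(\xi)$ for all $t$, that is, $\xi$ is Birkhoff orthogonal to $a$. James [14] proved that a norm in dimension at least three is ellipsoidal if this relation is additive in $\xi$. So there is $a\neq0$ for which $\{\xi:H(a,\xi)=0\}$ is not a hyperplane.

We claim that each $y\ne0$ admits a $\xi$ with $H(a,\xi)<0$ and $\xi\cdot y>0$. Suppose not. Since $\{H(a,\cdot)<0\}$ is open, $H(a,\xi)<0$ implies $\xi\cdot y<0$. By oddness, $H(a,\xi)>0$ implies $\xi\cdot y>0$. If $H(a,\xi)=0$, applying these implications to $\xi\pm ta$ with $t\downarrow0$ gives $\xi\cdot y=0$. The zero set of $H(a,\cdot)$ is then the hyperplane orthogonal to $y$, a contradiction.

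By compactness, there is $\rho>0$ such that each $y\in Z$ admits a unit vector $\xi$ with $H(a,\xi)<0$ and $\xi\cdot y>3\rho$. Take $y\in F$. Then $\xi\cdot z\ge2\rho$ on $F$, and Property 3 applies. □

Now cut $Z$ into finitely many markers of diameter at most $\rho$. The multilabel method of [6] computes one potential per marker, against all the others. By Theorem 3, all these potentials tend to zero near the origin. Consequently, no rule that sends a drop from the origin to a point of $Z$, even a random one, can describe the limit.

### 3.5 Existence of a Limit Without a Flow

When the markers cover the critical points, the limit equation can still force convergence. As in level set methods [11], we obtain this for most members of a nested family.

**Theorem 4.** *Assume (2) and $f\in C^2$. Let $(F_t,B_t)_{0\le t\le1}$ be markers such that, for all $t<t'$:*

- *$\overline F_t\subset\operatorname{int}F_{t'}$ and $\overline B_{t'}\subset\operatorname{int}B_t$;*
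- *$\operatorname{int}B_t\cup\operatorname{int}F_{t'}$ contains $\partial\Omega$ and all critical points of $f$ in $\Omega$.*

*Suppose that $q\le2$, or that $S$ is not covered by two linear hyperplanes, or that $f$ is affine. Then, for all but countably many $t$, the potentials converge almost everywhere to a function with values in $\{0,1\}$.*

**Proof.** It suffices to show that the sets $\{x_t^+>0,\ x_t^-<1\}$ are pairwise disjoint, since only countably many can then have positive measure.

Suppose that $z_0$ lies in those of indices $t<t'$. Choose increasing diffeomorphisms $g_1,g_2$ of $\mathbb R$, fixing $0$ and $1$, such that $U_1=g_1\circ x_t^+$ exceeds $U_2=g_2\circ x_{t'}^-$ at $z_0$. By homogeneity of $H$, Theorem 1 also holds for $U_1$ and $U_2$. Fix a small $\lambda>0$, and let $(z,z')\in\overline\Omega\times\overline\Omega$ maximize
$$U_1(z)-U_2(z')+\lambda f(z)-|z-z'|^2/(2\alpha).$$
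As $\alpha\to0$, we have $|z-z'|^2/\alpha\to0$, and along a subsequence both points tend to a maximizer $\hat z$ of $U_1-U_2+\lambda f$ [9, Lemma 3.1]. Since $\lambda$ is small, $U_1(\hat z)>U_2(\hat z)$, so $\hat z\notin\operatorname{int}B_t\cup\operatorname{int}F_{t'}$. Hence $\hat z$ lies in $\Omega$, is not critical, and lies outside $\overline F_t\cup\overline B_{t'}$.

Put $\zeta=(z-z')/\alpha$, $a=\nabla f(z)$, and $a'=\nabla f(z')$. Theorem 1 gives $H(a,\zeta-\lambda a)\ge0\ge H(a',\zeta)$. Therefore
$$0<H(a,\zeta)-H(a,\zeta-\lambda a)\le H(a-a',\zeta)\le C|a-a'|\,|\zeta|^{q-1}.\tag{4}$$
This is impossible if $f$ is affine.

In the other cases, each $b\in S$ contributes a nonnegative term to the difference in (4). Choose $b$ with $|b\cdot a|\ge c>0$. If $q>2$, the hypothesis on $S$ and compactness let us also require $|b\cdot\zeta|\ge c|\zeta|$. The inequality $|\varphi(r)-\varphi(r-s)|\ge c|s|(|r|+|s|)^{q-2}$ shows that this $b$ contributes at least $c_\lambda(1+|\zeta|)^{q-2}$, with $c_\lambda>0$. Then (4) gives $c_\lambda\le C|z-z'|(1+|\zeta|)\to0$, a contradiction. □

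## 4 Convergence to the Euclidean Watershed

### 4.1 A Necessary and Sufficient Condition

**Definition 2.** *The parameters $S$, $q$, $\delta(h)$ are consistent if, for every domain, smooth relief, and pair of markers, $x^+=0$ at the points that drain to $B$ under $\nabla f$, and $x^-=1$ at those that drain to $F$.*

**Theorem 5.** *For $1<q<\infty$, the parameters are consistent if and only if $\delta\to0$, $\delta/h\to\infty$, and $N$ is Euclidean.*

**Proof.** Sufficiency follows from Theorem 2. For necessity, take the domain and shell of the ramp, with $F$ a small neighborhood of $a/|a|$ in $Z$. The origin drains to $F$ for the slope $a$.

Suppose first that $\delta\ge\delta_0>0$ along a subsequence. If $|a|<\delta_0/4$, both reliefs $\delta_0/2\pm a\cdot z$ give level zero to every edge, so their potentials coincide. But the origin drains to $F$ for one and to $B$ for the other.

Suppose next that $\delta\le Ch$ along a subsequence. Choose $a$ such that the numbers $a\cdot b$, $b\in S$, differ pairwise by more than $2C$. Under the minimum rule, the heaviest edges at an unseeded node are those with $a\cdot b>0$. Under the other two rules, the only heaviest edge is the one that maximizes $a\cdot b$. Property 1 for single nodes then determines $x$ by downward induction on $a\cdot v$. The equations are the same for every slope $a'$ close to $a$. Take such an $a'$ not parallel to $a$, and take $F$ so small that the origin drains to $B$ for $a'$. Again, two equal potentials would need different limits.

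Suppose finally that (2) holds and $N$ is not Euclidean. Then $N$ is not constant on the unit sphere, so $\nabla N(\xi)$ is not parallel to $\xi$ for some $\xi$. Choose $a$ with $a\cdot\xi>0>a\cdot\nabla N(\xi)$. For $F$ small, Property 3 gives $x^+(0)=0$, although the origin drains to $F$. □

### 4.2 Unmarked Maxima

In practice most maxima carry no marker, and their basins overflow into others. We now include this effect.

Let $f$ be smooth and let $\Omega$ be a bounded component of $\{f>0\}$. Assume that $f$ has finitely many critical points in $\Omega$, all nondegenerate and with distinct values. A *pass* is a critical point whose Hessian has exactly one positive eigenvalue. Assume, as holds generically, that both gradient lines leaving each pass end at maxima.

A *cap* is a component of a set $\{f\ge c\}\cap\Omega$, with $c>0$, that has a maximum in its interior and contains no other critical point. Let $F$ and $B$ be finite unions of caps, not both empty.

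Let $\Gamma$ be the graph whose nodes are the maxima and whose edges are the passes, weighted by $f$. Label each maximum $1$ or $0$ according to the MSF of $\Gamma$ rooted at the marked maxima.

**Theorem 6.** *In this setting, assume (2) and let $N$ be Euclidean. If the gradient line from $z$ tends to a maximum $m$, then $x^+(z)=x^-(z)$ equals the label of $m$. In particular, the potentials converge locally uniformly on an open set of full measure in $\Omega$.*

**Proof.** Each cap lies in the basin of its own maximum. So if $m\notin F$ and $x^+(m)=0$, then $x^+=0$ on the basin of $m$, by upper semicontinuity and the monotonicity used in Theorem 2. The same holds for $1-x^-$. It therefore suffices to treat the maxima, and the marked ones are immediate.

By Morse theory [17], two distinct maxima lie in one component of $\{f>c\}$ exactly when edges of $\Gamma$ heavier than $c$ join them. Let $T$ be the set of maxima already treated. Let the pass $z^*$, of value $c$, be the heaviest edge leaving $T$, and let $m\in T$ and $m'\notin T$ be its ends. The component $L$ of $\{f>c\}$ that contains $m'$ contains no maximum of $T$. As $\overline L$ is invariant under ascent, it misses the markers.

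Prim's algorithm gives every maximum in $L$ the label of $m$. We show that the limit does the same, and then add these maxima to $T$. The successive values of $c$ decrease, so by induction every maximum in $L$ is joined to a marked one within $\{f\ge c\}$.

By symmetry, suppose that $m$ has label $0$ and that $x^+(m'')>0$ for a maximum $m''\in L$. Along a subsequence, take nodes $v_h\to m''$ whose potentials tend to $x^+(m'')$. They are joined to seeds by edges of level at least $k_h$, with $k_h\delta\to c$. Apply Property 2 and take a Hausdorff limit of the resulting paths. We obtain a compact connected set $K\subset\{f\ge c\}$ that joins $m''$ to $F$ and on which $x^+>0$.

In a small closed ball $D$ of a Morse chart at $z^*$, the set $\{f\ge c\}$ consists of two cones that meet at $z^*$. One lies in $\overline L$. Let $\Sigma$ be the intersection of the other with $\partial D$. Since $z^*$ is the only critical point of value $c$, the set $\Sigma$ separates $L$ from $F$ in $\{f\ge c\}$. Hence $K$ meets $\Sigma$.

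A gradient line from $\Sigma$ can neither tend to $z^*$ nor enter $L$. For $D$ small, hyperbolicity of $z^*$ forces it to follow the line from $z^*$ to $m$ into the open basin of $m$. Thus $x^+=0$ on $\Sigma$, a contradiction.

Finally, the points that do not flow to a maximum lie on finitely many stable manifolds of positive codimension. □

For $q=2$, combining Theorem 6 with [12, Theorem 5.1] shows that a uniformly random MSF of the quantized relief mislabels a vanishing expected fraction of the pixels.

## 5 Results for the Usual Grids

**Property 4.** *On the 4-, 8-, 6-, 18-, and 26-connected grids, $N$ is Euclidean exactly when $q=2$. On the hexagonal grid, it is Euclidean exactly when $q\in\{2,4\}$. In all other cases on these grids, it is not ellipsoidal.*

**Proof.** By the symmetries of these grids, an ellipsoidal $N$ is Euclidean. This settles $q=2$. If $q$ is not an even integer, $N$ is not smooth at nonzero vectors orthogonal to an element of $S$.

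Let $q=2n$ and $d=2$, and let $\alpha_b$ be the angle of $b$. The function $\cos^{2n}$ has nonzero Fourier coefficients exactly at the even frequencies up to $2n$. So $N$ is Euclidean if and only if
$$\sum_{b\in S}|b|^{2n}e^{2ij\alpha_b}=0\qquad(1\le j\le n).$$
On the hexagonal grid, the sum first fails to vanish at $j=3$. On a square grid where axes have multiplicity $r$ and diagonals have multiplicity $r'$, the sum for $j=2$ is $4(r-2^nr')$. The 4- and 8-connected grids have $(r,r')=(1,0)$ and $(1,1)$. Restricting $N$ to $\xi_3=0$ on the three cubic grids gives $(1,0)$, $(3,1)$, and $(3,3)$. None of these sums vanishes for $n\ge2$. □

**TABLE 1.** The flow that describes the limit under (2)

| Grid | $q=2$ | $q=4$ | Other $q\in(1,\infty)$ |
|---|---|---|---|
| 4-connected | Euclidean ascent | $\ell_4$ ascent | $\ell_q$ ascent |
| 8-connected | Euclidean ascent | Anisotropic ascent | Anisotropic ascent |
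| Hexagonal | Euclidean ascent | Euclidean ascent | Anisotropic ascent |
| 6-, 18-, 26-connected | Euclidean ascent | No flow | No flow |

For example, on the 4-connected ramp of slope $(2,1)$, drops travel in the direction $(2^{1/(q-1)},1)$. This direction tends to an axis as $q\to1$ and to a diagonal as $q\to\infty$.

On the 6-connected grid, one may take $a=(1,1,1)$ in Theorem 3. Indeed, $H(a,\cdot)$ vanishes at $(1,-1,0)$ and $(1,0,-1)$, but equals $2^q-4$ at their sum. On the 18- and 26-connected grids, Theorem 4 applies for every $q$, since a plane contains at most eight neighbors.

## 6 Conclusion

On a quantized smooth relief, the exponent of the power watershed selects the geometry of the limiting basins. On square and cubic grids, $q=2$ is the only exponent that removes metrication error, and it does so exactly when the plateaus become thin while growing wide in pixels. For an $n\times n$ image, the number of gray levels should tend to infinity and remain $o(n)$.

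Several questions remain. Our proof gives no rate, so it does not identify the best number of gray levels within this range. When $N$ is not ellipsoidal, we have not proved almost everywhere convergence in the presence of unmarked saddles. Noisy reliefs would also require a separate analysis.

## Appendix

**Proof of Theorem 1.** By symmetry, it suffices to treat $x^+$. We may assume that the maximum at $z$ is strict. Put $a=\nabla f(z)$, $\xi=\nabla\psi(z)$, and $\varepsilon=h/\delta\to0$. Suppose that $H(a,\xi)<0$. Then $a\ne0$ and $\xi\ne0$. Moreover $x^+(z)>0$, since otherwise $\psi$ would have a local minimum at $z$.

We construct a function $\theta$ supported in a single band. A flux estimate will show that one of its level sets is small, and an isoperimetric inequality will show that it is not.

*Step 1: Reduction to one band.* Choose $\eta>0$ such that, for $0<t\le4\eta$, we have $H(a,\xi+ta)<0$, and $b\cdot(\xi+ta)\ne0$ whenever $b\cdot a\ne0$. Define
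$$P(s)=\eta(3s-s^2/2),\qquad j_b(s)=\varphi\big(b\cdot\xi+P'(s)\,b\cdot a\big),\qquad \Phi=\sum_{b\in S}(b\cdot a)j_b.$$
On $[-1,2]$ we have $\eta\le P'\le4\eta$. There, each $j_b$ is smooth, $\Phi<0$, and $\Phi'\le-c<0$.

Let $\ell(v)$ be the largest level of an edge at $v$, and let $s(v)=f(v)/\delta-\ell(v)$. Then $-C\varepsilon\le s(v)\le1+C\varepsilon$. Let $v_h$ maximize
$$x_v-\psi(v)-\delta P(s(v))$$
over the nodes of a small closed ball around $z$. Along a subsequence, $v_h\to z$ and $x_{v_h}\to x^+(z)$. Put $k=\ell(v_h)$, and let $G$ be the graph of the edges of level at least $k$. At a node with $\ell(v)=k$, the edges of $G$ are exactly the heaviest ones.

Fix $R\ge1$ and $0<\kappa<1/4$. Below, $c$ and $C$ are positive constants independent of $R$, $\kappa$, $h$, and $t$. The symbol $o(1)$ refers to $h\to0$ with $R$ and $\kappa$ fixed, and $h$ is taken small accordingly.

Use the coordinate $y=(v-v_h)/\delta$, in which the mesh is $\varepsilon$, and set
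$$\tau(y)=s(v_h)+a\cdot y,\qquad X(y)=\frac{x_v-x_{v_h}}{\delta}+P(s(v_h)),$$
$$Y(y)=\xi\cdot y+P(\tau(y))-\eta+2\eta|y|/R.$$
For bounded $y$ we have $f(v)/\delta-k=\tau(y)+o(1)$, and the choice of $v_h$ gives
$$X(y)\le\xi\cdot y+P(s(v))+o(1).\tag{5}$$

Define $\theta=(X-Y)_+$ at the nodes with $\ell(v)=k$ and $|y|\le R$, and $\theta=0$ elsewhere. Then $\theta(0)=\eta$. By (5), $\theta\le2\eta$, and its support lies in $|y|\le2R/3$. The support contains no seed, since it is close to $z\notin\overline F$ and $x_v\ge x_{v_h}-CR\delta>0$ on it.

Let $u$ be a neighbor in $G$ of the support, with $\ell(u)\ne k$. Then $\ell(u)=k+1$, $s(u)=o(1)$, and $\tau=1+o(1)$ at $u$. By (5),
$$X-Y\le P(0)-P(1)+\eta+o(1)<0\quad\text{at }u.$$
Thus $\theta=(X-Y)_+$ at both ends of every edge of $G$ that meets the support.

*Step 2: An energy inequality.* For $t\ge0$, put
$$\theta_t=(\theta-t)_+,\qquad A_t=\{\theta>t\},\qquad\mu(t)=\varepsilon^d|A_t|.$$
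On an oriented edge $(y,y+\varepsilon b)$, write $Dg=(g(y+\varepsilon b)-g(y))/\varepsilon$. Sums $\sum_e$ run over the oriented edges of $G$ that meet $A_t$.

Multiplying Property 1 at each node by $\theta_t$ and summing gives $\sum_e\varphi(DX)D\theta_t=0$. Since $D\theta_t$ lies between $0$ and $DX-DY$, and $\varphi$ is increasing,
$$\sum_e\varphi(DY+D\theta_t)\,D\theta_t\le0.\tag{6}$$
We have $|DY|\le C$. So for every constant $C'$ there is $C''$ such that
$$\varphi(DY+r)\,r\ge C'|r|-C''\qquad(r\in\mathbb R).\tag{7}$$
The sum has at most $2|S||A_t|$ terms, so (6) and (7) give
$$\varepsilon^d\sum_e|D\theta_t|\le C\mu(t).\tag{8}$$

*Step 3: An upper bound on $\mu(\eta/2)$.* We compare $\varphi(DY)$ with a flux that vanishes near the lower boundary of the band. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\kappa]$ and to $1$ on $[2\kappa,\infty)$. On an edge $e=(y,y+\varepsilon b)$, let $\tau_e$ be the value of $\tau$ at the midpoint, and set $J_e=\sigma(\tau_e)j_b(\tau_e)$.

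If $\tau_e\ge2\kappa$, then $|J_e-\varphi(DY)|\le CR^{-\beta}$, where $\beta=\min(1,q-1)$. Hence
$$J_eD\theta_t\le\varphi(DY+D\theta_t)D\theta_t+CR^{-\beta}|D\theta_t|.$$
The other edges of the sum satisfy $-o(1)\le\tau_e<2\kappa$, so there are at most $C\kappa R^{d-1}\varepsilon^{-d}$ of them. On these, (7) gives $J_eD\theta_t\le\varphi(DY+D\theta_t)D\theta_t+C$. By (6) and (8),
$$\varepsilon^d\sum_eJ_eD\theta_t\le CR^{-\beta}\mu(t)+C\kappa R^{d-1}.\tag{9}$$

A lattice edge that meets $A_t$ but is not in $G$ has $\tau_e\le o(1)$, so $J_e=0$ on it. We may therefore sum by parts over the whole lattice:
$$\varepsilon^d\sum_eJ_eD\theta_t=-\varepsilon^d\sum_y\theta_t(y)\,(\sigma\Phi)'(\tau(y))+o(1),\tag{10}$$
uniformly in $t$. The derivative $(\sigma\Phi)'=\sigma'\Phi+\sigma\Phi'$ is nonpositive, and it is at most $-c$ where $\tau\ge2\kappa$.

Put $M(t)=\varepsilon^d\sum_y\theta_t(y)=\int_t^\infty\mu$. The nodes with $\tau<2\kappa$ contribute at most $C\kappa R^{d-1}$ to $M(t)$. So (9) and (10) give
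$$M(t)\le CR^{-\beta}\mu(t)+C\kappa R^{d-1}.$$
Since $M'=-\mu$ almost everywhere and $M(0)\le CR^d$, Gronwall's inequality yields
$$\frac\eta4\,\mu(\eta/2)\le M(\eta/4)\le CR^de^{-cR^\beta}+C\kappa R^{d-1}.\tag{11}$$

*Step 4: An isoperimetric inequality.* Let $A\subset A_0$ be nonempty, and let $\partial A$ be the set of edges of $G$ that leave it. We show that
$$|\partial A|\ge c|A|^{1-1/d}\tag{12}$$
by adapting the translation argument of Coulhon and Saloff-Coste [5].

Choose independent vectors $b_1,\dots,b_d\in S$ with $a\cdot b_1>0$, and an integer $L$ with $L\,a\cdot b_1>\sum_{i\ge2}|a\cdot b_i|$. Put $n=\lceil(2|A|)^{1/d}\rceil$. Each $v\in A$ has an edge of level $k$, and one end $\pi(v)$ of this edge satisfies $f\ge k\delta$.

For $(n_1,\dots,n_d)\in\{0,\dots,n-1\}^d$, consider the following path. It goes from $v$ to $\pi(v)$, takes $Ln+n_1$ steps along $b_1$, and then takes $n_i$ steps along $b_i$ for $i=2,\dots,d$. It stays in $|y|\le CR$, where $\nabla f=a+o(1)$. By the choice of $L$, we have $f\ge k\delta$ from $\pi(v)$ onward, so the path lies in $G$.

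For fixed $v$, the $n^d$ endpoints are distinct, so at least half of them lie outside $A$. Hence, for some choice of $(n_1,\dots,n_d)$, at least $|A|/2$ of the paths contain an edge of $\partial A$. After $\pi(v)$, these paths are translates of one path of length at most $Cn$, and $\pi$ is at most $(|S|+1)$-to-one. Each edge therefore lies on at most $Cn$ of them, which proves (12).

*Step 5: A lower bound on $\mu(\eta/2)$.* Put $I(t)=\int_t^\infty\mu(r)^{1-1/d}\,dr$. By (12), the coarea formula, and (8),
$$I(t)\le C\varepsilon^{d-1}\int_t^\infty|\partial A_r|\,dr\le C\varepsilon^d\sum_e|D\theta_t|\le C\mu(t).$$
Hence $-I'\ge cI^{1-1/d}$ almost everywhere. Since $\theta(0)=\eta$, we have $I>0$ on $[0,\eta)$, and so $(I^{1/d})'\le-c$ there. Integrating from $\eta/2$ to $\eta$ gives $I(\eta/2)\ge c$. Therefore $\mu(\eta/2)\ge c$, with $c$ independent of $R$ and $\kappa$.

This contradicts (11) when we choose $R$ large, then $\kappa$ small, and then $h$ small. □
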